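# Maximum Likelihood Tuning of Online Trackers and a Square Law for the IGARCH Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time varying parameter can be tracked by the recursion $\lambda_{t+1}=w+\alpha T(X_t)+\beta\lambda_t$, where $T(X_t)$ is the one-observation maximum likelihood estimator. The best known instance is GARCH(1,1), whose fitted coefficients typically satisfy $w\approx0$ and $\alpha+\beta\approx1$. We determine the size and the sign of these deviations. For every non-constant, slowly varying path in a compact set, deterministic or random, the quasi-maximum likelihood estimates of $w$ and $1-\alpha-\beta$ are asymptotically proportional to the square of the estimated learning rate, up to an end effect of order $1/n$. The constants are explicit. They depend on how often the parameter takes each value, and not on its dynamics. In long samples the fitted GARCH model crosses the boundary $\alpha+\beta=1$ exactly when the coefficient of variation of the inverse variance crosses one. We also prove that the fitted recursion tracks as well as the best one chosen in hindsight. The results hold in any dimension, without strong convexity or Lipschitz continuity of the gradient.

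**Keywords** Online optimization · Maximum likelihood · Learning rate · IGARCH effect · Model misspecification

**Mathematics Subject Classification** 62F12 · 62M10 · 65K10

## 1 Introduction

Recursions with a constant learning rate are a standard way to follow the optimum of a changing objective. For log-likelihood objectives, error bounds under curvature conditions are given in [16], [7]. Bernardi, Lanconelli and Lauria [2] avoid such conditions by using the scheme

$$\lambda_{t+1}=\lambda_t+\alpha(T(X_t)-\lambda_t), \tag{1.1}$$

and they find its best learning rate when the speed of the parameter and the noise level are known. For a Gaussian variance, (1.1) is the GARCH(1,1) recursion $\lambda_{t+1}=w+\alpha X_t^2+\beta\lambda_t$ of [4] with $w=0$ and $\alpha+\beta=1$. They suggest that tracking may explain why fitted GARCH models lie so close to these values, and leave the question open.

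This regularity, the *IGARCH effect*, goes back to [10]. It was attributed to neglected parameter changes in [6], [15], [12], and derived for the Whittle estimator in [18]. The closest result to ours is due to Jensen and Lange [14]. They prove that the quasi-maximum likelihood estimates satisfy $\hat\alpha+\hat\beta\to1$ when certain stochastic volatility models are sampled at increasing frequency. Optimal learning rates for diffusive targets are computed in [21], [3], [17], where the rate is chosen with knowledge of the true model. To our knowledge, the size and the sign of $1-\hat\alpha-\hat\beta$ have not been determined for general paths.

In the present paper we determine both. Let $X_t=\sqrt{\lambda_t^\star}\,z_t$, where the variance $\lambda_t^\star$ varies slowly in a compact subset of $(0,\infty)$. Our main theorem gives

$$1-\hat\alpha-\hat\beta=\frac{\mathbb E z^4-1}{2}\left(\frac1{\mathrm{CV}^2}-1\right)\hat\alpha^2+o_P(\hat\alpha^2)+O_P(1/n), \tag{1.2}$$

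where $\mathrm{CV}$ is the coefficient of variation of $1/\lambda_1^\star,\dots,1/\lambda_n^\star$. The path may be smooth or rough, switch between regimes, have long memory, or react to past observations. The formula is the same in every case.

The scaling $1-\alpha-\beta\asymp\alpha^2$ is familiar from Nelson's diffusion limit [19], where it is imposed, and from linear projections of GARCH diffusions [9]. Formula (1.2) shows that likelihood maximization produces it even when the data have no GARCH structure. We prove the law for a class of models containing all the examples of [2], and we show that the same maximization selects an asymptotically optimal learning rate.

## 2 The Framework

For each sample size $n$, let $\{X_t\}_{t\in\mathbb N}$ be adapted to a filtration $\{\mathcal F_t\}_{t\ge0}$. Its law may depend on $n$. The statistic $Y_t:=T(X_t)$ takes values in the closure of an open convex set $\Lambda\subset\mathbb R^d$, and we put

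$$\lambda_t^\star:=\mathbb E[Y_t|\mathcal F_{t-1}],\qquad \xi_t:=Y_t-\lambda_t^\star,\qquad \Sigma_t:=\mathbb E[\xi_t\xi_t^T|\mathcal F_{t-1}].$$

Independent observations with a deterministic parameter give the setting of [2]. The filtration may also carry latent variables. Time averages are denoted by $\langle Z_t\rangle:=\frac1n\sum_{t=1}^nZ_t$.

Given a convex function $\varphi$ on $\Lambda$, define

$$\ell(y,x):=\varphi(x)+\nabla\varphi(x)\cdot(y-x),\qquad H:=\nabla^2\varphi,\qquad D(y,x):=\varphi(y)-\ell(y,x).$$

In an exponential family parametrized by its mean, the log-likelihood has the form $\ell$ up to a term free of $x$. Then $H$ is the Fisher information, $D$ is the Kullback–Leibler divergence, and $Y_t$ is the one-observation maximum likelihood estimator (MLE), possibly on the boundary. We do not assume that the data come from this family.

We consider the recursion

$$\lambda_{t+1}=w+\alpha Y_t+\beta\lambda_t=\lambda_t+\alpha(Y_t-\lambda_t)+u(\lambda_t), \tag{2.1}$$

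where $\kappa:=1-\alpha-\beta$ and $u(x):=w-\kappa x$. See [8] for a general account of such recursions. We identify the *drift* $u$ with the pair $(w,\kappa)$. Scheme (1.1) is the case $u=0$.

We start the recursion by setting all presample values of $Y$ equal to a fixed $x_0\in\Lambda$. Writing $\delta=1-\beta$, $w=\delta a$ and $\alpha=\delta b$, this means

$$\lambda_t(\theta)=a+b\,m_t,\qquad m_{t+1}=m_t+\delta(Y_t-m_t),\qquad m_1=x_0, \tag{2.2}$$

with $\theta=(a,b,\delta)$ and $u=\delta(a,1-b)$. Thus (2.1) is an affine image of (1.1).

For $b\ge0$, the map $x\mapsto a+bx$ sends $\overline\Lambda$ into itself if and only if $(a,1-b)$ belongs to the closed convex cone

$$\mathcal K:=\Big\{(w,\kappa):\ v\cdot w\le\kappa\sup_{x\in\Lambda}v\cdot x\ \text{ for all $v$ for which the supremum is finite}\Big\}.$$

Let $r(x):=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus\Lambda)\}$, and fix an arbitrarily large $B>1/r(x_0)$. The parameter set $\Theta$ consists of all $\theta$ with $(a,1-b)\in\mathcal K$, $b\ge0$ and $0\le\delta\le1-1/B$ that satisfy the side constraints

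$$\|a\|\le B,\qquad b\le B,\qquad r(a+bx_0)\ge1/B. \tag{2.3}$$

This set is compact and convex. Our estimator is any measurable maximizer

$$\hat\theta\in\arg\max_{\theta\in\Theta}\ \langle\ell(Y_t,\lambda_t(\theta))\rangle ,$$

and hats mark quantities evaluated at $\hat\theta$. The tracking error is $\mathcal R(\theta):=\langle D(\lambda_t^\star,\lambda_t(\theta))\rangle$.

**Example 2.1** Take $Y_t=X_t^2$, $\Lambda=(0,\infty)$ and $\varphi(x)=-\ln x$. Then $\ell(y,x)=1-\ln x-y/x$ and $\mathcal K=\{w\ge0\}$, so $\hat\theta$ is the Gaussian quasi-MLE of a GARCH(1,1) model. For large $B$, the set $\Theta$ covers any given compact subset of $\{w>0,\ \alpha\ge0,\ 0<\beta<1\}$. Values $\alpha+\beta>1$ are allowed.

## 3 Statement of the Main Results

Limits are taken as $n\to\infty$, and constants do not depend on $n$ or $t$. For random $Z_n$, the symbols $o_P(Z_n)$ and $O_P(Z_n)$ mean $Z_no_P(1)$ and $Z_nO_P(1)$. We write $d_t:=\lambda_{t+1}^\star-\lambda_t^\star$, $H_t:=H(\lambda_t^\star)$ and $H[y,z]:=y\cdot Hz$.

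**Assumption 3.1** *(Growth of the information)* The function $\varphi$ is of class $C^3$, the matrix $H$ is positive definite, and for all $x\in\Lambda$,

$$\|H(x)\|\le Cr(x)^{-2},\qquad \|\nabla H(x)\|+\|(x\cdot\nabla)H(x)\|\le Cr(x)^{-3}.$$

The information may therefore explode at the boundary and vanish at infinity.

**Assumption 3.2** *(Moments of the MLE)* The points $x_0$ and $\lambda_t^\star$ lie in a compact convex set $\mathcal C\subset\Lambda$. For some $p>2$ and $c,M>0$, we have $\mathbb E[\|\xi_t\|^p|\mathcal F_{t-1}]\le M$ and $\operatorname{tr}\Sigma_t\ge c$.

**Assumption 3.3** *(Non-constant parameter)* The spread $\sigma_n:=\langle\|\lambda_t^\star-\langle\lambda_t^\star\rangle\|^2\rangle^{1/2}$ satisfies $1/\sigma_n=O_P(1)$.

**Assumption 3.4** *(Slow variation)* $\langle\mathbb E\|d_t\|\rangle\to0$.

The last assumption holds under the Lipschitz condition $\|d_t\|\le K$ of [2] when $K\to0$. It also allows $o(n)$ jumps of fixed size. Our first theorem is the counterpart of [14] in this setting, together with a converse.

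**Theorem 3.5** *Let Assumptions 3.1–3.3 hold. Then Assumption 3.4 holds if and only if*

$$(\hat w,\hat\alpha,\hat\beta)\to(0,0,1)\quad\text{and}\quad\langle\|\hat\lambda_t-\lambda_t^\star\|^2\rangle\to0\quad\text{in probability.}$$

*In that case $\mathcal R(\hat\theta)\to0$ in probability as well.*

To describe how this limit is approached, associate with each drift $u=(w,\kappa)$ the potential

$$F_u(x):=w\cdot\nabla\varphi(x)-\kappa\big(x\cdot\nabla\varphi(x)-\varphi(x)\big),\qquad \nabla F_u(x)=H(x)u(x).$$

Define

$$Q(g,u):=\langle H_t[g(\lambda_t^\star),u(\lambda_t^\star)]\rangle,\qquad A(u):=\tfrac12\langle\operatorname{tr}(\Sigma_t\nabla^2F_u(\lambda_t^\star))\rangle,$$

and

$$u^\star=(w^\star,\kappa^\star):=\arg\min_{u\in\mathcal K}\big\{\tfrac12Q(u,u)+A(u)\big\}. \tag{3.1}$$

Since $\langle\|u(\lambda_t^\star)\|^2\rangle=\|w-\kappa\langle\lambda_t^\star\rangle\|^2+\kappa^2\sigma_n^2$, we have

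$$Q(u,u)\ge c\,\sigma_n^2\|u\|^2. \tag{3.2}$$

Hence $u^\star$ is unique when $\sigma_n>0$, and $u^\star=O_P(1)$. We can now state the main result.

**Theorem 3.6** *(Square law) Let Assumptions 3.1–3.4 hold. Then*

$$\big(\hat w,\ 1-\hat\alpha-\hat\beta\big)=\hat\alpha^2\,(w^\star,\kappa^\star)+o_P(\hat\alpha^2)+O_P(1/n). \tag{3.3}$$

The vector $u^\star$ is unchanged if the pairs $(\lambda_t^\star,\Sigma_t)$ are permuted in time. The speed, regularity and memory of the path therefore enter the leading term only through $\hat\alpha$. Two facts explain this.

– **Affine invariance.** By (2.2), affine images of the fitted path belong to the model. At an interior maximum, the scores $H(\hat\lambda_t)(Y_t-\hat\lambda_t)$ are thus orthogonal to $g(\hat\lambda_t)$ for every drift $g$.

– **Telescoping.** The residual $Y_t-\hat\lambda_t$ also drives the recursion. Each orthogonality relation is therefore the first-order part of the telescoping sum of increments of $F_g(\hat\lambda_t)$. What remains is a balance between the drift and a second-order term of size $\hat\alpha^2$.

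The second step is a discrete form of the use of Itô's formula to remove the stochastic integral from the score of a diffusion; see [22].

**Remark 3.1** Suppose that $\Sigma_t=H_t^{-1}$, as in a correctly specified family, and let $\pi_u:=e^{2F_u}\det H$. These are the conjugate densities of [5], unnormalized and written in the mean parameter. Up to an additive constant, four times the objective in (3.1) equals the average over the points $\lambda_t^\star$ of

$$\tfrac12H^{-1}[\nabla\ln\pi_u,\nabla\ln\pi_u]+\operatorname{div}(H^{-1}\nabla\ln\pi_u).$$

This is a weighted version of the score matching criterion [13]. The fitted drift thus encodes a conjugate prior fitted to the empirical distribution of the parameter.

The term $O_P(1/n)$ in (3.3) comes from the two ends of the sample. When $\hat\alpha=O_P(n^{-1/2})$, the theorem gives $\hat u=O_P(1/n)$ without a constant. The end effect is negligible if the parameter moves appreciably within $o(\sqrt n)$ steps.

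**Corollary 3.1** *Let Assumptions 3.1–3.4 hold. Suppose that, for some integers $L=L_n=o(\sqrt n)$,*

$$1/\langle\|\lambda_{t+L}^\star-\lambda_t^\star\|\rangle=O_P(1). \tag{3.4}$$

*Then $n\hat\alpha^2\to\infty$ and $\hat u/\hat\alpha^2-u^\star\to0$ in probability.*

**Remark 3.2** Let $\lambda_t^\star=\lambda^\circ(t\eta_n)$, where $\eta_n\to0$ and $\sqrt n\,\eta_n\to\infty$. Here $\lambda^\circ$ is any measurable, stochastically continuous, stationary ergodic process in $\mathcal C$ with a nondegenerate marginal law. Stochastic continuity gives Assumption 3.4 and allows sums to be replaced by integrals. The ergodic theorem then gives Assumption 3.3. It also gives (3.4) with $L=\lfloor h/\eta_n\rfloor$, for any $h>0$ such that $\mathbb E\|\lambda^\circ(h)-\lambda^\circ(0)\|>0$. If $\Sigma_t$ is a fixed continuous function of $\lambda_t^\star$, the ratio $\hat u/\hat\alpha^2$ converges to a constant that depends on $\lambda^\circ$ only through its marginal law.

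The last theorem concerns the tracking error and the size of $\hat\alpha$.

**Theorem 3.7** *Let Assumptions 3.1–3.4 hold with $p>4$.*

*(i) For every $\varepsilon>0$,*

$$\mathcal R(\hat\theta)\le(1+o(1))\min_{\theta\in\Theta}\mathcal R(\theta)+O_P(n^{2/p-1+\varepsilon}).$$

*(ii) Suppose that $\|d_t\|\le K=K_n\to0$, and let $\rho:=K^{2/3}+n^{-1/2}$. Then*

$$\mathcal R(\hat\theta)+\hat\alpha=O_P(\rho),\qquad \|\hat w\|+|1-\hat\alpha-\hat\beta|=O_P(\rho^2).$$

*(iii) Suppose in addition that the path is deterministic, $\|d_{t+1}-d_t\|\le CK^2$ and $nK^{4/3}\to\infty$. Assume that $K^{-2}\langle H_t[d_t,d_t]\rangle\to J>0$ and that $\langle\operatorname{tr}(H_t\Sigma_t)\rangle\to\nu$ in probability. With $s_\star:=(4J/\nu)^{1/3}$, we have, in probability,*

$$\frac{\hat\alpha}{K^{2/3}}\to s_\star,\qquad \frac{\mathcal R(\hat\theta)}{K^{2/3}}\to\frac{3\nu s_\star}8,\qquad \frac{\hat u}{K^{4/3}}-s_\star^2u^\star\to0 .$$

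**Remark 3.3** Part (iii) applies to a smooth periodic curve traversed at speed of order $K$, so the powers of $K$ in (ii) are sharp. For a scalar Gaussian mean with noise variance $\sigma^2$, it gives $\hat\alpha\sim(4\langle d_t^2\rangle/\sigma^2)^{1/3}$. The optimal rate in [2, Theorem 3.4] is asymptotic to $(4K^2/\sigma^2)^{1/3}$. Maximum likelihood recovers this formula from the data, with the actual mean squared speed in place of the worst case. For least squares smoothing of a smooth trend, a related link with cross-validation is developed in [11].

**Remark 3.4** The three theorems and their proofs remain valid if $\mathcal K$ is replaced by a closed convex subcone, both in $\Theta$ and in (3.1). The subcone $\mathcal K\cap\{\kappa\ge0\}$ imposes the customary constraint $\alpha+\beta\le1$. The subcone $\{0\}$ gives scheme (1.1) with an estimated learning rate.

## 4 Examples

Assumption 3.1 follows by differentiation in each example. Multiplying $\varphi$ by a positive constant changes neither $\hat\theta$ nor $u^\star$.

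### 4.1 The Mean of a Gaussian

Here $\varphi(x)=\|x\|^2/2$, $\mathcal K=\mathbb R^{d+1}$ and $A(u)=-\kappa\langle\operatorname{tr}\Sigma_t\rangle/2$. Hence

$$\kappa^\star=\frac{\langle\operatorname{tr}\Sigma_t\rangle}{2\sigma_n^2}>0,\qquad w^\star=\kappa^\star\langle\lambda_t^\star\rangle .$$

### 4.2 The Bernoulli Distribution

Here $H(x)=1/(x(1-x))$. Write $u(x)=w(1-x)-w'x$, so that $\kappa=w+w'$ and $\mathcal K=\{w,w'\ge0\}$. Put $A_0:=\langle(1-\lambda_t^\star)/\lambda_t^\star\rangle$ and $A_1:=\langle\lambda_t^\star/(1-\lambda_t^\star)\rangle$. Twice the objective in (3.1) equals

$$A_0(w^2-w)-2ww'+A_1(w'^2-w').$$

For a non-constant path, $A_0A_1>1$ by the Cauchy–Schwarz inequality. The minimizer is interior, and

$$\kappa^\star=\frac{2A_0A_1+A_0+A_1}{2(A_0A_1-1)}>1 .$$

### 4.3 The Covariance Matrix of a Multivariate Gaussian Distribution

Let $X_t$ be conditionally $\mathcal N(0,S_t)$ in $\mathbb R^q$. Take $Y_t=X_tX_t^T$ and $\varphi(S)=-\ln\det S$, and use the Frobenius norm. The cone is $\mathcal K=\{(W,\kappa):W\succeq0\}$. With $P_t:=S_t^{-1}$, the identity $\mathbb E[\xi_tP_t\xi_t|\mathcal F_{t-1}]=(q+1)S_t$ gives

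$$A(u)=(q+1)\big(\kappa q/2-\langle\operatorname{tr}WP_t\rangle\big).$$

In terms of $y:=\kappa+q+1$, the objective in (3.1) is

$$\tfrac12\langle\|P_t^{1/2}WP_t^{1/2}-yI\|^2\rangle-\tfrac12q(q+1)y.$$

Minimizing over $W$ and then over $y$, we obtain

$$\kappa^\star=(q+1)\Big(\frac1{2\varrho}-1\Big),\qquad \varrho:=\frac1q\min_{W\succeq0}\langle\|P_t^{1/2}WP_t^{1/2}-I\|^2\rangle .$$

The sign changes at $\varrho=1/2$ in every dimension.

### 4.4 The GARCH(1,1) Model

In Example 2.1, let $X_t=\sqrt{\lambda_t^\star}\,z_t$, where $z_t$ is independent of $\mathcal F_{t-1}$ and is distributed as a fixed variable $z$. Assume that $\mathbb Ez^2=1$, that $\mathbb E|z|^{2p}<\infty$ for some $p>2$, and that $\gamma:=\mathbb Ez^4-1>0$. With $M_j:=\langle(\lambda_t^\star)^{-j}\rangle$,

$$Q(u,u)=M_2w^2-2M_1w\kappa+\kappa^2,\qquad A(u)=\tfrac\gamma2(\kappa-2M_1w).$$

Therefore

$$\kappa^\star=\frac\gamma2(k_n-1),\qquad w^\star=\frac{\gamma k_n}{2M_1},\qquad k_n:=\frac{M_1^2}{M_2-M_1^2}=\frac1{\mathrm{CV}^2}, \tag{4.1}$$

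and Theorem 3.6 yields (1.2).

Recall from [20] that a GARCH(1,1) model with $w>0$ has a strictly stationary solution if and only if $\mathbb E\ln(\alpha z^2+\beta)<0$. The conditional variance of this solution has a finite moment of order $j>0$ if and only if $\mathbb E(\alpha z^2+\beta)^j<1$. Below, $\mathbb E_z$ integrates over $z$ with the estimates held fixed.

**Corollary 4.1** *Let the hypotheses of Corollary 3.1 hold, and let $k_n\to k\in(0,\infty)$ in probability.*

*(i) If $k>1$, then $\mathbb P(\hat\alpha+\hat\beta<1)\to1$.*

*(ii) If $k<1$, then $\mathbb P(\hat\alpha+\hat\beta>1)\to1$. Moreover, the estimator constrained by $\alpha+\beta\le1$ satisfies $\hat\alpha+\hat\beta=1$ exactly, with probability tending to one.*

*(iii) For every $k$ and every $0<j\le p$,*

$$\mathbb E_z\ln(\hat\alpha z^2+\hat\beta)=-\big(\tfrac\gamma2k+o_P(1)\big)\hat\alpha^2,\qquad \mathbb E_z(\hat\alpha z^2+\hat\beta)^j=1+\big(\tfrac\gamma2j(j-k)+o_P(1)\big)\hat\alpha^2 .$$

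With probability tending to one, the fitted model is thus strictly stationary, even when $\hat\alpha+\hat\beta>1$. For conditionally Gaussian data, which have all moments under Assumption 3.2, it predicts infinite moments of $X_t$ at every fixed order above $2k$.

As an illustration, let the variance of Gaussian observations switch slowly between $1$ and $11$, as in Remark 3.2. If it equals $11$ one tenth of the time, then $k=100/9$ and $1-\hat\alpha-\hat\beta\sim\frac{91}9\hat\alpha^2$. If it equals $1$ one tenth of the time, then $k=4/9$ and $1-\hat\alpha-\hat\beta\sim-\frac59\hat\alpha^2$. Here occasional calm periods push the fit across the IGARCH boundary, while occasional turbulent periods do not.

## 5 Conclusions

When the parameter varies slowly, maximum likelihood turns recursion (2.1) into an optimally tuned version of scheme (1.1). The remaining drift is of second order in the learning rate and reflects the marginal distribution of the parameter. In the setting of Corollary 3.1, the estimated persistence carries, to leading order, no information on the dynamics beyond that in $\hat\alpha$.

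Our proofs require the parameter to stay in a compact set, and they concern coefficients fitted on the whole sample. Unbounded paths and recursively updated coefficients are not covered.

## 6 Proofs of the Main Results

### 6.1 Auxiliary Results

The constants $c,C>0$ may change from line to line and do not depend on $\theta$. The function $r$ is 1-Lipschitz, and it is concave and nonnegative on $\overline\Lambda$. We write

$$e_t:=\lambda_t-\lambda_t^\star,\qquad \Delta_t:=\lambda_{t+1}-\lambda_t=\alpha(Y_t-m_t),\qquad D_t:=D(\lambda_t^\star,\lambda_t).$$

Since $H$ is uniformly positive definite near $\mathcal C$,

$$D_t=\int_0^1sH(\lambda_t^\star+se_t)[e_t,e_t]\,ds\ \ge\ c\min\{\|e_t\|^2,1\}. \tag{6.1}$$

We use two standard facts about martingale differences $Z_j$. Burkholder's inequality gives $\|\sum Z_j\|_{L^p}\le C(\sum\|Z_j\|_{L^p}^2)^{1/2}$. The martingale law of large numbers gives $\langle Z_t\rangle\to0$ in probability if the $Z_t$ are bounded in $L^{p/2}$.

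**Lemma 6.1** *Under Assumption 3.2 there are random variables $N_t\ge0$ and $U_t\ge1$, with $\mathbb P(N_t>k)\le Ce^{-ck}$ and $\mathbb EU_t^p\le C$, such that*

$$r(x)\ge c(1-\delta)^{N_t},\qquad \|x\|+\|m_t\|+\|Y_t\|\le U_t$$

*for all $\theta\in\Theta$ and all $x$ in the convex hull of $\lambda_t(\theta)$, $\lambda_{t+1}(\theta)$ and $\lambda_t^\star$.*

*Proof* Put $Y_s=\lambda_s^\star=x_0$ for $s\le0$. Let $\bar Y_k$ and $\bar\xi_k$ be the averages of $Y$ and $\xi$ over the times $t-k,\dots,t-1$. If $\delta=0$, then $m_t=x_0$. If $\delta>0$, then

$$m_t=\sum_{k\ge1}\omega_k\bar Y_k,\qquad \omega_k:=k\delta^2(1-\delta)^{k-1}.$$

These weights sum to one and satisfy $\sum_{k>N}\omega_k\ge(1-\delta)^N$. Thus $\|m_t\|\le C+\sup_k\|\bar\xi_k\|$. Since $\mathbb E\sup_k\|\bar\xi_k\|^p\le C\sum_kk^{-p/2}<\infty$, we obtain $U_t$.

Let $r_0:=\min_{\mathcal C}r$. Divide the times before $t$ into consecutive blocks of length $L$. Call a block *bad* if its average of $\xi$ has norm above $r_0/2$. By Chebyshev's inequality we can fix $L$ so that each block is bad with probability at most $1/16$, conditionally on its past. The probability that at least half of the latest $j$ blocks are bad is then at most $2^j16^{-j/2}=2^{-j}$.

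Let $j_0$ be the largest $j$ for which this happens, or zero if there is none, and put $N:=L(j_0+1)$. This variable has exponential tails. For $k>N$, good blocks cover at least a quarter of the latest $k$ times. On a good block, the average of $Y$ has $r\ge r_0/2$. Concavity gives $r(\bar Y_k)\ge r_0/8$, and hence $r(m_t)\ge(r_0/8)(1-\delta)^N$.

Next we show that $r(a+bx)\ge c\,r(x)$ for $x\in\overline\Lambda$. Fix a small $b_0\le1/2$. If $b\ge b_0$, the map sends a ball in $\Lambda$ to a ball in $\Lambda$ whose radius is $b$ times as large, which proves the claim. If $b<b_0$, its fixed point $y=a/(1-b)$ lies in $\overline\Lambda$, and $\|y-a-bx_0\|=b\|y-x_0\|\le1/(2B)$. So $r(y)\ge1/(2B)$ by (2.3), and $r(a+bx)\ge(1-b)r(y)\ge1/(4B)$.

Finally, let $N_t$ be the larger of the variables $N$ constructed at times $t$ and $t+1$, and use concavity once more. ∎

Fix $\delta_0>0$ and put $V_t:=(1-\delta_0)^{-N_t}$. Taking $\delta_0$ small makes $V_t$ bounded in $L^q$ for any prescribed $q$. By Hölder's inequality we may therefore assume that the family $U_t^2V_t^3$ is uniformly integrable, and that $\mathbb EV_t^{12}\le C$.

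Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Vitali's theorem gives the following principle.

**(P)** Suppose that $Z_\tau\to0$ in probability. Suppose also that, with probability tending to one, the $|Z_t|$, $t\le n$, are dominated by a uniformly integrable family. Then $\langle|Z_t|\rangle\to0$ in probability.

The event

$$E_n:=\Big\{\max_{t\le n}U_t\le\sqrt n,\ \max_{t\le n}N_t\le C\ln n\Big\}$$

has probability tending to one for large $C$. Differentiating (2.2) gives $\|\partial_\delta m_t\|\le n^{3/2}$ on $E_n$. Moreover $r(\lambda_t)\ge n^{-C}$ on $E_n$, because $1-\delta\ge1/B$. Hence, on $E_n$, both $\lambda_t(\theta)$ and $\nabla\varphi(\lambda_t(\theta))$ are bounded by $n^C$ and are $n^C$-Lipschitz on $\Theta$.

**Lemma 6.2** *Let Assumption 3.2 hold, and let $f_t(\theta)$ be $\mathcal F_{t-1}$-measurable vectors that are $n^C$-Lipschitz in $\theta$ on $E_n$. For each $\varepsilon>0$, with probability tending to one,*

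$$|\langle f_t(\theta)\cdot\xi_t\rangle|\le n^{-\varepsilon}\langle\|f_t(\theta)\|^2\rangle+n^{2/p-1+3\varepsilon}\qquad\text{for all }\theta\in\Theta .$$

*Proof* We use the supermartingale of [1]. Fix $\theta$, and let $Z_t:=f_t\cdot\xi_t$ and $W_t:=Z_t^2+\mathbb E[Z_t^2|\mathcal F_{t-1}]$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that $\exp(\pm y\sum Z_t-\frac{y^2}2\sum W_t)$ has expectation at most one. Hence, outside an event of probability $2e^{-\ln^2n}$,

$$|\langle Z_t\rangle|\le\frac y2\langle W_t\rangle+\frac{\ln^2n}{ny}.$$

Take $y=n^{-2/p-2\varepsilon}$. With probability tending to one, $\max_{t\le n}(\|\xi_t\|^2+\operatorname{tr}\Sigma_t)\le n^{2/p+\varepsilon/2}$. The right side is then at most $n^{-3\varepsilon/2}\langle\|f_t\|^2\rangle+n^{2/p-1+2\varepsilon}\ln^2n$.

A union bound extends this to a net of $\Theta$ of mesh $n^{-C-3}$, which has polynomial size. Passing to the nearest point of the net changes each $f_t$ by at most $n^{-3}$, and the claim follows. ∎

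**Lemma 6.3** *Let Assumptions 3.1–3.4 hold. If a sequence of random points $\theta\in\Theta$ satisfies $\langle\min\{D_t,1\}\rangle\to0$ in probability, then $\langle\|e_t\|^2\rangle$, $\delta$ and $\mathcal R(\theta)$ tend to zero in probability.*

*Proof* All limits are in probability. By (6.1), $e_\tau\to0$, and (P) gives $\langle\|e_t\|^2\rangle\to0$. Shifting $\tau$ by one or two changes its law by $O(1/n)$, so $e_{\tau+1}$ and $e_{\tau+2}$ also tend to zero. By Assumption 3.4, so do $\Delta_\tau$ and $\Delta_{\tau+1}$. From (2.2),

$$\alpha(\xi_{t+1}-\xi_t)=\Delta_{t+1}-(1-\delta)\Delta_t-\alpha d_t .$$

Since $\alpha\le B$, principle (P) yields $\alpha^2\langle\|\xi_{t+1}-\xi_t\|^2\rangle\to0$. The conditional mean of $\|\xi_{t+1}-\xi_t\|^2$ given $\mathcal F_t$ is at least $c$. By the law of large numbers its time average is at least $c-o_P(1)$, and therefore $\alpha\to0$.

Next, $\sigma_n\le\langle\|e_t\|^2\rangle^{1/2}+b\langle U_t^2\rangle^{1/2}$. Assumption 3.3 gives $1/b=O_P(1)$, so $\delta=\alpha/b\to0$. On $\{\delta\le\delta_0\}$ we have $D_t\le CU_t^2V_t^2$, and (P) gives $\mathcal R(\theta)\to0$. ∎

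### 6.2 Proof of Theorem 3.5

The estimator minimizes $\langle G_t(\theta)\rangle$, where

$$G_t:=\ell(Y_t,\lambda_t^\star)-\ell(Y_t,\lambda_t)=D_t-f_t\cdot\xi_t,\qquad f_t:=\nabla\varphi(\lambda_t)-\nabla\varphi(\lambda_t^\star). \tag{6.2}$$

Suppose first that Assumption 3.4 holds.

*Step 1: a competitor.* At $\theta=(0,1,\delta)$,

$$e_t=(1-\delta)^{t-1}e_1+\sum_{j<t}(1-\delta)^{t-1-j}(\delta\xi_j-d_j). \tag{6.3}$$

It follows that

$$\langle\mathbb E\|e_t\|\rangle\le C\Big(\frac1{n\delta}+\sqrt\delta+\frac{\langle\mathbb E\|d_t\|\rangle}\delta\Big).$$

Choose $\delta_n\to0$ so slowly that this bound vanishes, and let $\theta_n:=(0,1,\delta_n)$. At $\theta_n$ we have $|G_t|+D_t\le CU_t^2V_t^2$ for large $n$. Principle (P) gives

$$\mathcal R(\theta_n)=o_P(1),\qquad \langle G_t(\hat\theta)\rangle\le\langle G_t(\theta_n)\rangle=o_P(1). \tag{6.4}$$

*Step 2: a lower envelope.* By concavity, $r(x_0+s(x-x_0))\ge r(x_0)\max\{1-s,r(x)\}$ for $s\in[0,1]$. Taylor's formula and Assumption 3.1 then give

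$$-C(1+\|x\|)\le\varphi(x)\le C(1+\|x\|^2)\big(1-\ln r(x)\big).$$

Convexity of $\varphi$ gives $\ell(y,x)\le2\varphi(\frac{x+y}2)-\varphi(x)$, and $r(\frac{x+y}2)\ge r(x)/2$ for $y\in\overline\Lambda$. By Lemma 6.1, for all $\theta\in\Theta$,

$$G_t(\theta)\ge-\bar G_t,\qquad \bar G_t:=CU_t^2(1+N_t).$$

The family $\bar G_t$ is uniformly integrable.

*Step 3: localization.* Fix $R>0$. On $\{U_t+N_t\le R\}$, all the points $\lambda_t(\theta)$ lie in a fixed compact subset of $\Lambda$. Let $\chi:\Lambda\to[0,1]$ be Lipschitz, compactly supported and equal to one on this subset. By (6.2) and Step 2,

$$\langle\min\{D_t,1\}\rangle\le\langle G_t\rangle+|\langle\chi(\lambda_t)f_t\cdot\xi_t\rangle|+\langle(1+\bar G_t)\mathbf 1_{\{U_t+N_t>R\}}\rangle .$$

At $\hat\theta$, the first term is at most $o_P(1)$ by (6.4). The second is $o_P(1)$ by Lemma 6.2, because $\chi(\lambda_t)f_t$ is bounded and $p>2$. The expectation of the third tends to zero as $R\to\infty$, uniformly in $n$.

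Lemma 6.3 therefore applies to $\hat\theta$. Since $\|\hat w\|$ and $\hat\alpha$ are at most $B\hat\delta$, all the stated limits follow.

*The converse.* We have

$$\langle\|d_t\|\rangle\le\hat\alpha\langle U_t\rangle+2\langle\|\hat e_t\|\rangle+C/n .$$

Under the stated limits, the right side tends to zero in probability. The left side is bounded, so Assumption 3.4 follows. ∎

### 6.3 Proof of Theorem 3.6

All quantities are evaluated at $\hat\theta$, and we omit the hats. By Theorem 3.5 we may work on the event $\{\delta\le\delta_0,\ \sigma_n>0\}$.

*Step 1: optimality conditions.* For a drift $g=(w',\kappa')$, put

$$S(g):=\langle H(\lambda_t)[g(\lambda_t),Y_t-\lambda_t]\rangle .$$

Since $\nabla_x\ell(y,x)=H(x)(y-x)$, this is the derivative at $\varepsilon=0$ of the average log-likelihood of the path $\lambda_t+\varepsilon g(\lambda_t)$.

That path has the form (2.2) with the same $\delta$. The coefficient $b$ is replaced by $(1-\varepsilon\kappa')b$, and the pair $v:=(a,1-b)$ is replaced by $(1-\varepsilon\kappa')v+\varepsilon g$.

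For $g=-v$, the new pair is $(1-\varepsilon b)v$. It is feasible for small $\varepsilon>0$, because the feasible pairs form a convex set containing $0$. As $u=\delta v$, we obtain

$$S(u)\ge0. \tag{6.5}$$

For $g\in\mathcal K$, the new pair lies in $\mathcal K$ for small $\varepsilon>0$. Hence

$$S(g)\le0\quad\text{for all }g\in\mathcal K,\quad\text{if no constraint in (2.3) is active.} \tag{6.6}$$

*Step 2: telescoping.* Since $\Delta_t=\alpha(Y_t-\lambda_t)+u(\lambda_t)$, Taylor's formula gives the exact identity

$$\frac{F_g(\lambda_{n+1})-F_g(\lambda_1)}n=\alpha S(g)+\langle H(\lambda_t)[g(\lambda_t),u(\lambda_t)]\rangle+\langle\Gamma_t[\Delta_t,\Delta_t]\rangle, \tag{6.7}$$

where $\Gamma_t:=\int_0^1(1-s)\nabla^2F_g(\lambda_t+s\Delta_t)\,ds$. Every term is linear in $g$, so it suffices to estimate them for $g$ in a fixed basis.

The left side is $O_P(1/n)$, because $\lambda_1$ and $\lambda_{n+1}$ are tight in $\Lambda$ by Lemma 6.1.

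For the second term on the right, expand $u$ in the basis and apply (P) with envelope $CU_t^2V_t^2$. This term equals $Q(g,u)+o_P(\|u\|)$.

For the third term, note that $\nabla^2F_g=(w'\cdot\nabla)H-\kappa'(x\cdot\nabla)H-\kappa'H$. Assumption 3.1 gives $\|\Gamma_t\|\le CV_t^3$. Since $\|u(\lambda_t)\|\le C\|u\|U_t$,

$$\langle\Gamma_t[\Delta_t,\Delta_t]\rangle=\alpha^2\langle\Gamma_t[Y_t-\lambda_t,Y_t-\lambda_t]\rangle+O_P(\alpha\|u\|+\|u\|^2).$$

The remainder is $o_P(\|u\|)$. Both $e_\tau$ and $\Delta_\tau$ tend to zero in probability. Principle (P) with envelope $CU_t^2V_t^3$, followed by the law of large numbers, gives

$$\langle\Gamma_t[Y_t-\lambda_t,Y_t-\lambda_t]\rangle=\tfrac12\langle\nabla^2F_g(\lambda_t^\star)[\xi_t,\xi_t]\rangle+o_P(1)=A(g)+o_P(1).$$

Substituting in (6.7), we obtain, simultaneously for all $g$,

$$\alpha S(g)+Q(g,u)+\alpha^2A(g)=\mathcal E(g),\qquad \|\mathcal E\|=o_P(\alpha^2+\|u\|)+O_P(1/n), \tag{6.8}$$

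where $\mathcal E$ is a random linear functional.

*Step 3: the order of the drift.* Take $g=u$ in (6.8). By (6.5) and (3.2), $c\sigma_n^2\|u\|\le C\alpha^2+\|\mathcal E\|$. Absorbing the term $o_P(\|u\|)$, we get

$$\|u\|=O_P(\alpha^2+1/n),\qquad \|\mathcal E\|=o_P(\alpha^2)+O_P(1/n). \tag{6.9}$$

*Step 4: the constant.* The constraints (2.3) are strict at $v=0$. On the event that one of them is active, we therefore have $\|v\|\ge c$ and $\alpha\le B\delta\le C\|u\|$. Since $\alpha=o_P(1)$, (6.9) then gives $\alpha=O_P(1/n)$. Both $u$ and $\alpha^2u^\star$ are $O_P(1/n)$ on this event, so (3.3) holds there.

On the complementary event, put $g:=u-\alpha^2u^\star$. By (6.5) and (6.6), $S(g)\ge0$. Thus (6.8) gives

$$Q(g,u)+\alpha^2A(g)\le\|\mathcal E\|\,\|g\|.$$

The point $\alpha^2u^\star$ minimizes $\frac12Q+\alpha^2A$ over the cone $\mathcal K$, and $u\in\mathcal K$. Hence

$$Q(g,\alpha^2u^\star)+\alpha^2A(g)\ge0 .$$

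Subtracting yields $Q(g,g)\le\|\mathcal E\|\,\|g\|$. By (3.2) and (6.9), $\|g\|=o_P(\alpha^2)+O_P(1/n)$, which is (3.3). ∎

### 6.4 Proofs of Corollaries 3.1 and 4.1

Since $\|\hat\Delta_t\|\le\hat\alpha U_t$,

$$\langle\|\lambda_{t+L}^\star-\lambda_t^\star\|\rangle\le L\hat\alpha\langle U_t\rangle+2\langle\|\hat e_t\|\rangle+CL/n .$$

By (3.4) and Theorem 3.5, $1/\hat\alpha=O_P(L)=o_P(\sqrt n)$. Corollary 3.1 now follows from (3.3).

In Corollary 4.1, formula (4.1) gives $\hat\kappa/\hat\alpha^2\to\gamma(k-1)/2$ in probability. This proves (i) and the first claim in (ii).

Consider the constrained estimator on the event $\{\hat\kappa>0\}$. There the additional constraint $b\le1$ is inactive, so (6.6) holds for the full cone $\mathcal K$. The proofs of Theorem 3.6 and Corollary 3.1 then give $\hat\kappa/\hat\alpha^2=\gamma(k-1)/2+o_P(1)$ on this event. If $k<1$, its probability must tend to zero.

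For (iii), write $\alpha z^2+\beta=1+y$ with $y=\alpha(z^2-1)-\kappa$. Take deterministic sequences with $\alpha\to0$ and $\kappa/\alpha^2\to\gamma(k-1)/2$. Eventually $y\ge-1/2$. On this range, the first-order Taylor remainders of $\ln(1+y)$ and $(1+y)^j$ are bounded by $C(y^2+|y|^p)$. Dominated convergence gives

$$\mathbb E\ln(1+y)=-\kappa-\tfrac\gamma2\alpha^2+o(\alpha^2),\qquad \mathbb E(1+y)^j=1-j\kappa+\tfrac\gamma2j(j-1)\alpha^2+o(\alpha^2).$$

Applying this along almost surely convergent subsequences of the estimates proves (iii). ∎

### 6.5 Proof of Theorem 3.7

*Step 1: proof of (i).* Let $\theta^\circ$ minimize $\mathcal R$. By (6.4) and Lemma 6.3, both $\delta^\circ$ and $\hat\delta$ tend to zero in probability.

Fix $\varepsilon>0$. By Lemma 6.1 there is $\delta_1>0$ such that, on $E_n$ and for $\delta\le\delta_1$, we have $\|H\|\le Cn^{\varepsilon/4}$ on each segment $[\lambda_t^\star,\lambda_t]$. Split the integral $f_t=\int_0^1H(\lambda_t^\star+se_t)e_t\,ds$ at $s=n^{-2}$. Apply the Cauchy–Schwarz inequality with weight $s$ to the upper part, and use (6.1). This gives

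$$\|f_t\|\le Cn^{\varepsilon/4-2}\|e_t\|+C\big(n^{\varepsilon/4}D_t\ln n\big)^{1/2}.$$

For small $\varepsilon$ and large $n$, it follows that $\|f_t\|^2\le n^{\varepsilon/2}D_t+1/n$. By (6.2) and Lemma 6.2, with probability tending to one,

$$|\langle G_t(\theta)\rangle-\mathcal R(\theta)|\le n^{-\varepsilon/2}\mathcal R(\theta)+2n^{2/p-1+3\varepsilon}\qquad\text{whenever }\delta\le\delta_1 .$$

Since $\langle G_t(\hat\theta)\rangle\le\langle G_t(\theta^\circ)\rangle$ and $\varepsilon$ is arbitrarily small, (i) follows. As $p>4$, its remainder can be taken to be $o_P(n^{-1/2})$.

*Step 2: the error bound in (ii).* At $\theta=(0,1,\delta)$ with $\delta\le\delta_0$, formula (6.3) and Burkholder's inequality give

$$\|e_t\|_{L^p}\le C\big((1-\delta)^{t-1}+\sqrt\delta+K/\delta\big). \tag{6.10}$$

Since $D_t\le CV_t^2\|e_t\|^2$, Hölder's inequality gives $\mathbb E\mathcal R(0,1,\rho)\le C\rho$. By (i) and (6.1),

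$$\mathcal R(\hat\theta)=O_P(\rho),\qquad \langle\min\{\|\hat e_t\|^2,1\}\rangle=O_P(\rho). \tag{6.11}$$

*Step 3: a second telescoping identity.* In Steps 3 and 4 we evaluate at $\hat\theta$ and omit the hats. Fix a small $\eta>0$. Let $\psi$ be smooth, with $0\le\psi'\le1$, equal to the identity on $[0,\eta/2]$ and constant on $[\eta,\infty)$. Put $\Phi_t(z):=\frac14\psi(H_t[z,z])$.

Let $\mu_t(\theta)$ be deterministic functions, $n^C$-Lipschitz in $\theta$, with $\|\mu_t\|\le C\sqrt\rho$ and $\|\mu_{t+1}-\mu_t\|\le C\rho^2$. In this proof we write $z_t:=e_t-\mu_t$ and $\psi_t':=\psi'(H_t[z_t,z_t])$. We claim that

$$\langle\psi_t'H_t[z_t,\alpha e_t+d_t]\rangle=\tfrac12\alpha^2\langle\operatorname{tr}(H_t\Sigma_t)\rangle+o_P(\alpha^2+\rho^2)+O(1/n). \tag{6.12}$$

The average of $\Phi_{t+1}(z_{t+1})-\Phi_t(z_t)$ telescopes to $O(1/n)$. We have $|\Phi_{t+1}(z)-\Phi_t(z)|\le CK\min\{\|z\|^2,1\}$ and $K\le\rho^{3/2}$. By (6.11), replacing $\Phi_{t+1}$ by $\Phi_t$ therefore costs $o_P(\rho^2)$. We expand $\Phi_t$ along the increment

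$$z_{t+1}-z_t=\alpha\xi_t-(\alpha e_t+d_t)+\big(u(\lambda_t)-\mu_{t+1}+\mu_t\big).$$

The gradient $\nabla\Phi_t(z_t)=\frac12\psi_t'H_tz_t$ has mean square $O_P(\rho)$ by (6.11). The three terms of the increment make the following first-order contributions.

– The first contributes $\alpha\,o_P(\rho)$, by Lemma 6.2 and $p>4$.

– The second contributes minus one half of the left side of (6.12).

– The third contributes $O_P(\sqrt\rho\,(\alpha^2+\rho^2))$, by (6.9).

For the second-order term, note that the increment differs from $\alpha\xi_t$ by a vector of root mean square $o_P(\alpha+\rho)$. The Hessian of $\Phi_t$ is bounded and equals $H_t/2$ near zero, while $z_\tau$ and $z_{\tau+1}$ tend to zero in probability. By (P) and the law of large numbers, this term equals $\frac14\alpha^2\langle\operatorname{tr}(H_t\Sigma_t)\rangle+o_P(\alpha^2+\rho^2)$. This proves (6.12).

Take $\mu_t=0$. By (6.11), the left side of (6.12) is $O_P(\alpha\rho+\rho^2)$. Since $\operatorname{tr}(H_t\Sigma_t)\ge c$, we obtain $\alpha=O_P(\rho)$. Together with (6.9), this completes (ii).

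*Step 4: the lower bound in (iii).* Now $\rho\sim K^{2/3}$ and $1/n=o(\rho^2)$. The function

$$h(s):=\frac{\nu s}4+\frac J{2s^2}$$

has the unique minimum $h_\star=3\nu s_\star/8$ at $s_\star$. Fix $s_0>0$ with $J/(6s_0^2)\ge2h_\star$. Apply (6.12) with

$$\alpha_1:=\max\{\alpha,s_0K^{2/3}\},\qquad \mu_t:=d_t/\alpha_1 .$$

Define $x,y\ge0$ by $x^2:=\langle\psi_t'H_t[e_t,e_t]\rangle$ and $y^2:=\langle\psi_t'H_t[\mu_t,\mu_t]\rangle$. Since $\psi_\tau'\to1$ in probability, $y^2=(J+o_P(1))K^2/\alpha_1^2$.

If $\alpha=\alpha_1$, the left side of (6.12) equals $\alpha(x^2-y^2)$. Thus $x^2=\alpha\nu/2+y^2+o_P(\rho)$.

If $\alpha<\alpha_1$, the Cauchy–Schwarz inequality bounds that side by $\alpha_1(x^2+xy-y^2)\le\frac12\alpha_1(3x^2-y^2)$. Thus $x^2\ge y^2/3-o_P(\rho)$.

Let $\tilde h:=h$ on $[s_0,\infty)$ and $\tilde h:=2h_\star$ on $[0,s_0)$. In both cases,

$$x^2/2\ge K^{2/3}\big(\tilde h(\alpha K^{-2/3})-o_P(1)\big).$$

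For large $n$, $\psi_t'\ne0$ implies $\|e_t\|\le C\sqrt\eta$. By (6.1), $x^2/2\le(1+C\sqrt\eta)\mathcal R(\hat\theta)$, with $C$ independent of $\eta$. Since $\eta$ is arbitrary and $\mathcal R(\hat\theta)=O_P(K^{2/3})$,

$$K^{-2/3}\mathcal R(\hat\theta)\ge\tilde h(\hat\alpha K^{-2/3})-o_P(1)\ge h_\star-o_P(1). \tag{6.13}$$

*Step 5: the matching upper bound.* Take $\theta=(0,1,\delta)$ with $\delta=s_\star K^{2/3}$. The deterministic part of (6.3) equals

$$-d_t/\delta+O\big(K^2/\delta^2+(1-\delta)^{t-1}\big).$$

It contributes $JK^2/\delta^2+o(\rho)$ to $\mathbb E\langle H_t[e_t,e_t]\rangle$. The random part is centered, and it contributes

$$\frac1n\sum_{j<t\le n}\delta^2(1-\delta)^{2(t-1-j)}\,\mathbb E\operatorname{tr}(H_t\Sigma_j)=\frac{\delta\nu}2+o(\rho),$$

because replacing $H_t$ by $H_j$ changes this sum by $O(K)$.

Furthermore, $|D_t-\frac12H_t[e_t,e_t]|\le CV_t^3\|e_t\|^3$. By (6.10), the average expectation of this bound is $O(1/(n\delta)+\rho^{3/2})=o(\rho)$. Hence $Z_n:=K^{-2/3}\mathcal R(0,1,\delta)$ satisfies $\mathbb EZ_n\to h_\star$.

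By (i) and (6.13),

$$Z_n\ge K^{-2/3}\mathcal R(\hat\theta)-o_P(1)\ge h_\star-o_P(1).$$

Since $Z_n\ge0$, we get $\mathbb E(h_\star-Z_n)_+\to0$, and therefore $Z_n\to h_\star$ in $L^1$. It follows that both $K^{-2/3}\mathcal R(\hat\theta)$ and $\tilde h(\hat\alpha K^{-2/3})$ tend to $h_\star$ in probability. The second limit forces $\hat\alpha K^{-2/3}\to s_\star$. The statement on $\hat u$ now follows from Theorem 3.6. ∎
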